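\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\symn}{\mathcal{S}^n}
\newcommand{\psdn}{\mathcal{S}^n_+}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\lin}{lin}
\numberwithin{equation}{section}

\title{\Large Strict complementarity in semidefinite programming:\\ a short proof of Pataki's normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pataki recently characterized the failure of strict complementarity in semidefinite programs by a normal form. It displays two facial reduction sequences, one primal and one dual, which have a regular, echelon-like shape in the same coordinates. His proof regularizes the two sequences separately, then reconciles them by a nested elimination procedure.

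We give a short, self-contained proof of the full theorem that needs no elimination. The problem is rotated only once. Each column of the rotation matrix that must be chosen comes, together with the matching row of the inverse, from minimizing a quadratic form over pairs of vectors with inner product one. We use only elementary linear algebra, compactness, and the separation of convex sets.
\end{abstract}

\section{Introduction}

A semidefinite program (SDP) and its dual can be written as
\begin{align}
&\inf\,\{\,\la C,X\ra \;:\; \la A_i,X\ra=b_i\ (i=1,\dots,m),\ X\succeq0\,\}, \tag{P}\label{p}\\
&\sup\,\{\,b^\top y \;:\; Z=C-\textstyle\sum_{i=1}^m y_iA_i\succeq0\,\}. \tag{D}\label{d}
\end{align}
All matrices here are symmetric of order $n$, the inner product is $\la M,N\ra=\operatorname{trace}(MN)$, and $X\succeq0$ means that $X$ is positive semidefinite (psd). As in \cite{Pataki}, the $A_i$ are linearly independent, and we refer to a dual solution by its slack matrix $Z$.

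A solvable linear program always has a strictly complementary pair of optimal solutions. In an SDP, however, optimal solutions of maximum rank may look like
\begin{equation}\label{eqn-XZ}
X^*=\begin{pmatrix}0&0&0\\0&0&0\\0&0&\Lambda\end{pmatrix},\qquad
Z^*=\begin{pmatrix}\Gamma&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad r+s<n,
\end{equation}
with $\Lambda$ and $\Gamma$ positive definite diagonal matrices of orders $r$ and $s$. Strict complementarity then fails.

Pataki \cite[Theorem 1]{Pataki} showed that this failure can always be made visible. After row operations and a congruence, one sequence of matrices certifies that $X^*$ has maximum rank, and a second does the same for $Z^*$. Each certifying matrix has a positive diagonal block, which forces some rows and columns of every optimal solution to vanish. Either certificate alone comes from standard facial reduction. The difficulty is to give both this shape at the same time, as our running example illustrates.

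\begin{Example}\label{ex-1}
Let $n=4$, $m=1$, $b_1=0$, $C=e_1e_1^\top$, and
\[
A_1=\begin{pmatrix}0&0&0&-1\\0&2&0&0\\0&0&4&0\\-1&0&0&0\end{pmatrix},\quad
N_1=\begin{pmatrix}0&0&0&3\\0&1&1&0\\0&1&1&0\\3&0&0&0\end{pmatrix},\quad
N_2=\begin{pmatrix}0&0&0&1\\0&1&0&0\\0&0&0&0\\1&0&0&0\end{pmatrix}.
\]
Then $X^*=e_4e_4^\top$ and $Z^*=C$ are optimal. An optimal $X$ is orthogonal to $Z^*$ and $A_1$, so its first three rows vanish. An optimal $Z$ is orthogonal to $X^*$, $N_1$ and $N_2$, which gives in turn $Ze_4=0$, $Z(e_2+e_3)=0$ and $Ze_2=0$. So $X^*$ and $Z^*$ have maximum rank.

The dual certificate does not yet have the desired shape, since the middle $2\times2$ block of $N_1$ is not diagonal. If we diagonalize that block by an orthogonal matrix, the middle block of $A_1$ ceases to be diagonal.
\end{Example}

The proof in \cite[Section 5]{Pataki} constructs two reformulations of \eqref{p} and merges them. For each matrix of the dual certificate, and each block of the primal one, it performs an orthogonal diagonalization followed by a series of column additions. For both kinds of operation it then checks that they are admissible, that they preserve the finished part of the dual certificate, and that they preserve the primal certificate.

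We replace this procedure by one induction, Lemma \ref{lem-pair}. We first find both certificates in the original coordinates. Then we choose the new basis and its dual basis together, one pair of vectors at a time, by solving a minimization problem. The off-diagonal zeros of the positive blocks are first order optimality conditions. There are no intermediate forms to preserve, and the primal and dual are treated identically.

\paragraph{Organization of the paper}
Subsection \ref{sub-lit} credits the ideas we build on, and Subsection \ref{sub-not} collects definitions. Subsection \ref{sub-thm} states the normal form as Theorem \ref{thm-main} and proves its easy direction. Section \ref{sec-proof} proves the hard direction.

\subsection{Related literature}\label{sub-lit}

Theorem \ref{thm-main}, its terminology, and the argument for its easy direction are from \cite{Pataki}. We know of no other proof of the theorem. Its closest predecessor is the echelon form of weakly infeasible SDPs by Pataki and Touzov \cite{PT}, which also displays two regular sequences at once.

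Facial reduction is due to Borwein and Wolkowicz \cite{BW}; see \cite{DW} for a survey. Our Lemma \ref{lem-fr} is a standard version of it, proved here for completeness. Liu and Pataki \cite[Theorems 1 and 3]{LP} observed that the reducing matrices are linearly independent, so that completing them to a basis supplies the row operations. The symmetric description of \eqref{p} and \eqref{d} by a subspace and its orthogonal complement follows Nesterov and Nemirovskii \cite{NN}.

Lemma \ref{lem-pair} combines two classical facts. The first is the singular value decomposition. The second, which underlies the Bruhat decomposition, is that any two flags of subspaces have a common adapted basis; see \cite{Garrett}. The method of splitting off an extremal vector and continuing on a complementary hyperplane is also classical. It gives the textbook proof of the singular value decomposition \cite[Lecture 4]{TB}, and Goldman and Iwahori \cite{GI} used it to find a common orthogonal basis of two $p$-adic norms. Our contribution is to adapt this method to a pair of facial reduction sequences. None of these results is assumed below.

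\subsection{Notation and preliminaries}\label{sub-not}

We write $\symn$ for the space of symmetric matrices of order $n$, $\psdn$ for its psd cone, and $e_1,\dots,e_n$ for the unit vectors. We abbreviate $x^\top Mx$ as $M[x]$. Recall that two psd matrices with zero inner product have zero product.

Let $L:=\lin\{A_1,\dots,A_m\}$. Feasible solutions satisfy $\la C,X\ra-b^\top y=\la X,Z\ra$. Hence, when the matrices in \eqref{eqn-XZ} are optimal, the optimal sets of \eqref{p} and \eqref{d} are
\begin{equation}\label{eqn-opt}
\{X\succeq0: X-X^*\in L^\perp,\ \la X,Z^*\ra=0\}
\quad\text{and}\quad
\{Z\succeq0: Z-Z^*\in L,\ \la Z,X^*\ra=0\}.
\end{equation}

\begin{Definition}
To \emph{rotate} \eqref{p} by an invertible matrix $T$ is to apply $M\mapsto T^\top MT$ to $C$ and to every $A_i$. A \emph{reformulation} of \eqref{p} is the result of finitely many rotations and elementary row operations on its equations. A rotation is \emph{admissible} if $T$ is block diagonal with blocks $I_s,U,I_r$, where $U$ is invertible of order $n-r-s$.
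\end{Definition}

\begin{Definition}\label{def-reg}
A sequence $(M_0,\dots,M_k)$ in $\symn$ is a \emph{regular facial reduction sequence} with \emph{structure} $(P_0,\dots,P_k)$ if the $P_i$ are disjoint subsets of $\{1,\dots,n\}$ and
\[
M_i=\begin{pmatrix}\times&\times&\times\\ \times&\Lambda_i&0\\ \times&0&0\end{pmatrix}\qquad(i=0,\dots,k).
\]
The three groups of rows and columns are $P_0\cup\dots\cup P_{i-1}$, then $P_i$, then the remaining indices. The block $\Lambda_i$ is diagonal and positive definite, and the $\times$ blocks are unrestricted. The sequence \emph{reduces} $\psdn$ to the set $\psdn\cap M_0^\perp\cap\dots\cap M_k^\perp$.
\end{Definition}

Imposing the equations $\la M_i,X\ra=0$ in order shows that this set consists exactly of the psd matrices whose rows and columns in $P_0\cup\dots\cup P_k$ vanish.

\subsection{The normal form}\label{sub-thm}

\begin{Theorem}[Pataki \cite{Pataki}]\label{thm-main}
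Let the matrices $X^*$ and $Z^*$ in \eqref{eqn-XZ} be optimal in \eqref{p} and \eqref{d}. Both have maximum rank among optimal solutions if and only if there are integers $k,\ell\geq1$, a reformulation of \eqref{p} with data $A_i',b_i',C'$, and $Y_1,\dots,Y_\ell\in\symn$ such that:
\begin{itemize}
\item[\rm(1a)] $b_1'=\dots=b_k'=0$;
\item[\rm(1b)] $(Z^*,A_1',\dots,A_k')$ is a regular facial reduction sequence that reduces $\psdn$ to the psd matrices supported on the last $r$ rows and columns;
\item[\rm(2a)] $\la A_i',Y_j\ra=\la C',Y_j\ra=0$ for $i=1,\dots,m$ and $j=1,\dots,\ell$;
\item[\rm(2b)] $(X^*,Y_1,\dots,Y_\ell)$ is a regular facial reduction sequence that reduces $\psdn$ to the psd matrices supported on the first $s$ rows and columns;
\item[\rm(3)] all rotations used in the reformulation are admissible.
\end{itemize}
\end{Theorem}

\begin{proof}[Proof of ``if'']
Let $T$ be the product of the rotation matrices. The maps $X\mapsto T^{-1}XT^{-\top}$ and $Z\mapsto T^\top ZT$ carry the original optimal sets onto the reformulated ones. They preserve rank, and by (3) they fix $X^*$ and $Z^*$, respectively. So we may work in the reformulation. There, by \eqref{eqn-opt} and (1a), an optimal $X$ is orthogonal to $Z^*,A_1',\dots,A_k'$, so $\rank X\leq r$ by (1b). By \eqref{eqn-opt} and (2a), an optimal $Z$ is orthogonal to $X^*,Y_1,\dots,Y_\ell$, so $\rank Z\leq s$ by (2b).
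\end{proof}

\section{Proof of Theorem \ref{thm-main}}\label{sec-proof}

We begin by expressing regularity as a condition on pairs of basis vectors. Suppose $M[\,\cdot\,]$ is nonnegative on a subspace $V$. Then
\begin{equation}\label{eqn-zero}
z\in V,\ M[z]=0\quad\Longrightarrow\quad z^\top Mx=0\ \text{ for all }x\in V,
\end{equation}
because $M[z+\tau x]$ is smallest at $\tau=0$. In particular, the zeros of $M[\,\cdot\,]$ in $V$ form a subspace.

\begin{Definition}\label{def-fr}
The \emph{flag} of a sequence $(M_0,\dots,M_k)$ in $\symn$ is given by
\[
V_0:=\R^n,\qquad V_{i+1}:=\{x\in V_i: M_i[x]=0\}\quad(i=0,\dots,k).
\]
The sequence is a \emph{facial reduction sequence} if each $M_i[\,\cdot\,]$ is nonnegative on $V_i$. In that case all $V_i$ are subspaces, by \eqref{eqn-zero}. A vector in $V_i\setminus V_{i+1}$ has \emph{level} $i$; vectors in $V_{k+1}$ have no level. A set of vectors is \emph{conjugate} for the sequence if $x^\top M_ix'=0$ for any two distinct members $x,x'$ of the same level $i$.
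\end{Definition}

\begin{Proposition}\label{prop-conj}
Suppose the columns $t_1,\dots,t_n$ of an invertible matrix $T$ are conjugate for the facial reduction sequence $(M_0,\dots,M_k)$. Then $(T^\top M_0T,\dots,T^\top M_kT)$ is a regular facial reduction sequence with structure $P_i=\{v: t_v\text{ has level }i\}$.
\end{Proposition}

\begin{proof}
Let $v,w\notin P_0\cup\dots\cup P_{i-1}$, so that $t_v,t_w\in V_i$. If either vector is in $V_{i+1}$, then the entry $t_v^\top M_it_w$ is zero by \eqref{eqn-zero}. Otherwise $v,w\in P_i$, and the entry is positive for $v=w$ and zero for $v\neq w$.
\end{proof}

\subsection{Lemmas}

The first lemma produces the certificates, and the second produces the coordinates.

\begin{Lemma}\label{lem-fr}
Let $\mathcal L\subseteq\symn$ be a subspace and let $\bar Z\succeq0$. Suppose $\bar X$ is an element of maximum rank in
\[
\Omega:=\{X\succeq0: X-\bar X\in\mathcal L^\perp,\ \la X,\bar Z\ra=0\}.
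\]
Then there are $k\geq0$ and linearly independent $M_1,\dots,M_k\in\mathcal L$, all orthogonal to $\bar X$, such that $(\bar Z,M_1,\dots,M_k)$ is a facial reduction sequence whose flag ends with $V_{k+1}=\range\bar X$.
\end{Lemma}

\begin{proof}
Start with $M_0:=\bar Z$, so $V_1=\ker\bar Z\supseteq\range\bar X$. Suppose $M_0,\dots,M_{i-1}$ are chosen and $V_i\supseteq\range\bar X$. If equality holds, stop. Otherwise let the columns of $B$ be a basis of $V_i$, write $\bar X=B\bar SB^\top$ with $\bar S\succeq0$, and put $\mathcal L_B:=\{B^\top MB: M\in\mathcal L\}$.

The affine space $\bar S+\mathcal L_B^\perp$ contains no positive definite $S$, since $BSB^\top$ would lie in $\Omega$ and have larger rank than $\bar X$. Disjoint nonempty convex sets in a Euclidean space can be separated by a hyperplane \cite[Theorem 11.3]{Rock}, so some symmetric $H\neq0$ satisfies
\[
\la H,S\ra\leq\la H,S'\ra\qquad\text{for all }S\in\bar S+\mathcal L_B^\perp\text{ and all positive definite }S'.
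\]
The left side is bounded above, so $H\in\mathcal L_B$. The right side is bounded below, so $H\succeq0$. Letting $S'\to0$ gives $\la H,\bar S\ra\leq0$, hence $H\bar S=0$.

Choose $M_i\in\mathcal L$ with $B^\top M_iB=H$. Then $\la M_i,\bar X\ra=\la H,\bar S\ra=0$, the form $M_i[\,\cdot\,]$ is nonnegative on $V_i$, and
\[
\range\bar X\subseteq B\ker H=V_{i+1}\subsetneq V_i.
\]
The forms of the earlier matrices vanish on $V_i$, so $M_i$ is not in their span. As $\dim V_i$ drops at every step, the process stops.
\end{proof}

\begin{Lemma}\label{lem-pair}
Let $(M_0,\dots,M_k)$ and $(N_0,\dots,N_\ell)$ be facial reduction sequences with flags $(V_i)$ and $(W_j)$. Let $E,F\subseteq\R^n$ be subspaces of equal dimension such that
\[
E\cap V_{k+1}=F\cap W_{\ell+1}=E\cap F^\perp=\{0\}.
\]
Then $E$ has a basis $(t_v)$ conjugate for the first sequence, and $F$ has a basis $(u_v)$ conjugate for the second, with $t_v^\top u_w=\delta_{vw}$ for all $v,w$.
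\end{Lemma}

\begin{proof}
We use induction on $\dim E$, the case $E=\{0\}$ being trivial. Put $E_i:=E\cap V_i$, $F_j:=F\cap W_j$, and
\[
K_{ij}:=\{(t,u)\in E_i\times F_j: t^\top u=1\}.
\]
Since $E\cap F^\perp=\{0\}$, the set $K_{00}$ is nonempty. Fix a nonempty $K_{ij}$ with $i+j$ as large as possible. Then $i\leq k$ and $j\leq\ell$, and $K_{i+1,j}$ and $K_{i,j+1}$ are empty. By scaling, this means
\begin{equation}\label{eqn-perp}
E_{i+1}\perp F_j\qquad\text{and}\qquad E_i\perp F_{j+1}.
\end{equation}
Consider the problem
\begin{equation}\label{eqn-min}
\min\,\{\,M_i[t]+N_j[u] \;:\; (t,u)\in K_{ij}\,\}.
\end{equation}
Adding a vector of $E_{i+1}$ to $t$, or a vector of $F_{j+1}$ to $u$, preserves the constraint by \eqref{eqn-perp} and the objective by \eqref{eqn-zero}. So we may restrict $(t,u)$ to a complement of $E_{i+1}\times F_{j+1}$ in $E_i\times F_j$. There the objective is a positive definite quadratic form and the feasible set is closed and nonempty, so the minimum is attained.

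Let $(t,u)$ be a minimizer of \eqref{eqn-min}. By \eqref{eqn-perp}, $t$ has level $i$ for the first sequence and $u$ has level $j$ for the second. Put
\[
E':=E\cap u^\perp,\qquad F':=F\cap t^\perp.
\]
If $x\in E'$ has level $i$, then $(t+\tau x,u)\in K_{ij}$ for every real $\tau$. Thus $M_i[t+\tau x]$ is smallest at $\tau=0$, that is,
\[
t^\top M_ix=0.
\]
So any conjugate subset of $E'$ remains conjugate when $t$ is added to it. By symmetry, the same holds for $F'$, $u$ and the second sequence.

Finally, $E=E'\oplus\R t$ and $F=F'\oplus\R u$. A vector of $E'$ orthogonal to $F'$ is therefore orthogonal to $F$, hence zero. So the induction hypothesis applies to $E'$ and $F'$. Adding $t$ and $u$ to the bases it provides completes the proof.
\end{proof}

\subsection{Proof of the ``only if'' direction}

Assume that $X^*$ and $Z^*$ have maximum rank. In view of \eqref{eqn-opt}, Lemma \ref{lem-fr} applies with $(\mathcal L,\bar X,\bar Z)$ equal to $(L,X^*,Z^*)$, and also to $(L^\perp,Z^*,X^*)$. We obtain facial reduction sequences
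\begin{align*}
&(Z^*,M_1,\dots,M_k), && M_i\in L, && \la M_i,X^*\ra=0, && V_{k+1}=\range X^*,\\
&(X^*,N_1,\dots,N_\ell), && N_j\in L^\perp, && \la N_j,Z^*\ra=0, && W_{\ell+1}=\range Z^*.
\end{align*}
Here $k,\ell\geq1$, because $\dim V_1=n-s>r$ and $\dim W_1=n-r>s$.

Let $G:=\{s+1,\dots,n-r\}$. The subspace $E=F:=\lin\{e_v:v\in G\}$ meets $\range X^*$ and $\range Z^*$ only in $0$, so Lemma \ref{lem-pair} gives bases $(t_v)_{v\in G}$ and $(u_v)_{v\in G}$ of it. For $v\notin G$ set $t_v=u_v:=e_v$. Then
\[
T:=(t_1,\dots,t_n)\ \text{ is admissible, and }\ T^{-\top}=(u_1,\dots,u_n).
\]

Complete $M_1,\dots,M_k$ to a basis $M_1,\dots,M_m$ of $L$. Elementary row operations turn the basis $A_1,\dots,A_m$ into this one. Since $X^*$ satisfies the resulting equations, their right hand sides are $\la M_i,X^*\ra$. Now rotate by $T$, and define the $Y_j$, so that
\[
A_i'=T^\top M_iT,\qquad b_i'=\la M_i,X^*\ra,\qquad C'=T^\top CT,\qquad Y_j:=T^{-1}N_jT^{-\top}.
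\]
Properties (1a) and (3) hold by construction. For every $M\in L+\R Z^*$ we have $\la T^\top MT,Y_j\ra=\la M,N_j\ra=0$. This space contains $C$ and $M_1,\dots,M_m$, so (2a) holds.

For (1b), consider the levels of the columns of $T$ for the first sequence. The first $s$ columns have level $0$, and they are conjugate because $\Gamma$ is diagonal. The columns in $G$ have levels in $\{1,\dots,k\}$, and they are conjugate by Lemma \ref{lem-pair}. The last $r$ columns have no level. Since $T^\top Z^*T=Z^*$, Proposition \ref{prop-conj} shows that $(Z^*,A_1',\dots,A_k')$ is regular, with $P_0\cup\dots\cup P_k=\{1,\dots,n-r\}$. This is (1b).

The same argument applies to $T^{-\top}$ and the second sequence, with $\Lambda$ in place of $\Gamma$ and with the first $s$ and last $r$ columns exchanging roles. It gives (2b). \qed

\begin{Example}[Example \ref{ex-1} continued]
We write vectors of $E=F=\lin\{e_2,e_3\}$ by their two middle coordinates. For the sequences $(Z^*,A_1)$ and $(X^*,N_1,N_2)$ we have $E_1=E$ and $F_2=\R\,(1,-1)^\top$, so Lemma \ref{lem-pair} picks $(i,j)=(1,2)$. Up to the scaling $(t,u)\mapsto(\alpha t,u/\alpha)$, the minimizer is $t=(2,-1)^\top$, $u=\frac13(1,-1)^\top$. The remaining pair is $(1,1)^\top$, $\frac13(1,2)^\top$. The middle blocks of $T$, $A_1'$, $Y_1$ and $Y_2$ are then
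\[
\begin{pmatrix}2&1\\-1&1\end{pmatrix},\qquad
\begin{pmatrix}12&0\\0&6\end{pmatrix},\qquad
\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\frac19\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Both sequences are now regular, with structures $(\{1\},\{2,3\})$ and $(\{4\},\{3\},\{2\})$.
\end{Example}

\section{Conclusion}

The normal form rests on two independent facts. Facial reduction provides the two certificates, and the minimization \eqref{eqn-min} provides coordinates that suit both.

The second fact requires no relation between the certificates. Given any two facial reduction sequences in $\symn$, append the identity matrix to each, so that both flags end in $\{0\}$, and apply Lemma \ref{lem-pair} with $E=F=\R^n$. By Proposition \ref{prop-conj}, there is an invertible $T$ such that rotating the first sequence by $T$, and the second by $T^{-\top}$, makes both regular. The same argument therefore serves wherever a primal and a dual certificate must be displayed together, as in the echelon form of \cite{PT}.

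\end{document}
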